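# The Stochastic Complexity of ARMA Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual formula for stochastic complexity contains an integral of the Fisher information, which for ARMA models is infinite as soon as either order exceeds one. We determine the stochastic complexity of Gaussian ARMA$(p,q)$ models with zero initial values over the entire closed region of stability and invertibility, without hyper-parameters. The error of the formula is $o(1)$ per parameter, uniformly for $p+q\le n^\gamma$, where $n$ is the sample size and $\gamma<1$ is fixed. For fixed orders the complexity exceeds the BIC penalty by $(\lfloor p/2\rfloor+\lfloor q/2\rfloor)\ln\ln n$ plus an explicit constant. For known innovation variance, the formula gives the minimax regret over all sequences, and the minimax expected redundancy is smaller by $(p+q)/2$, to the same accuracy. For known variance and fixed orders with $\max\{p,q\}\ge2$, we also prove that no on-line model attains these values. Every such model exceeds them by $\ln\ln\ln n$ for infinitely many $n$, and we construct one whose excess is at most $(1+o(1))\ln\ln\ln n$.

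*Key words:* time series, model selection, normalized maximum likelihood, minimax regret, on-line prediction

## 1 Introduction

We study the class of normal models defined by the ARMA equations

$$y_t+a_1y_{t-1}+\dots+a_py_{t-p}=\epsilon_t+b_1\epsilon_{t-1}+\dots+b_q\epsilon_{t-q},\qquad t\ge1,\tag{1}$$

where $y_t=\epsilon_t=0$ for $t\le0$, and the other $\epsilon_t$ are independent standard normal variables. An unknown variance is discussed in Section 2. Write

$$a(z)=1+\sum_i a_iz^i=\prod_{i=1}^p(1-\alpha_iz),\qquad b(z)=1+\sum_j b_jz^j=\prod_{j=1}^q(1-\beta_jz).$$

We call $\alpha_i$ and $\beta_j$ the *roots*, of AR and MA *type*, and require only that they lie in the closed unit disc. Unit roots, multiple roots and common factors are allowed. The number of parameters is $k=p+q$.

A *filter* is a real power series with constant term one. We identify $y^n=(y_1,\dots,y_n)'$ with $y(z)=\sum_t y_tz^{t-1}$, the prime denoting the transpose. A filter acts on $y$ by multiplication modulo $z^n$, that is, as a lower triangular Toeplitz matrix with determinant one. Every filter $h$ therefore defines a density

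$$f(y^n;h)=(2\pi)^{-n/2}\exp\left(-\tfrac12\|hy\|^2\right),$$

and (1) is the case $h=a/b$. Let $\hat f(y^n)$ be the maximum of $f(y^n;h)$ over the class (1).

Two numbers describe how well a single density $m$ can represent the class:

$$\ln C_n=\inf_m\sup_{y^n}\ln\frac{\hat f(y^n)}{m(y^n)},\qquad R_n=\inf_m\sup_h\mathbb E_h\ln\frac{f(y^n;h)}{m(y^n)}.\tag{2}$$

The first is the *minimax regret*. It is attained by the *normalized maximum likelihood* (NML) density $\hat f/C_n$, so that $C_n=\int\hat f\,dy^n$ [11]. The negative logarithm of this density is the *stochastic complexity*. The second is the *minimax redundancy*.

Rissanen's lower bound [7] gives a redundancy of at least $\frac k2\ln n$, to first order, at almost every parameter, and this is also the penalty in BIC. Rissanen, Roos and Myllymäki [9] showed that their *sequentially normalized least squares* (SNLS) criterion reaches the bound within $o(\ln n)$ for each fixed stable AR process. They stressed two advantages over NML: SNLS needs no hyper-parameters, and it does not need the sample size in advance. Such pointwise results do not determine (2). Indeed, at $a(z)=(1-z)^p$ the least squares predictor loses $\frac12p(p+1)\ln n$ [15].

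For regular models with a compact parameter set and Fisher information $\mathcal I(\theta)$, the sharper formula is

$$\ln C_n=\frac k2\ln\frac n{2\pi}+\ln\int\sqrt{\det\mathcal I(\theta)}\,d\theta+o(1),\tag{3}$$

with $R_n$ smaller by $k/2$; see [2], [8] and [13]. The entire parameter space has been treated for multinomial and Markov sources [16], [5], and growing dimension for multinomial sources [12].

Giurcăneanu and Rissanen [4] applied (3) to the class (1), and evaluated the integral by Monte Carlo. However, for AR(2) the integral is

$$\int_{-1}^1\int_{|a_1|<1+a_2}\frac{da_1\,da_2}{(1-a_2)\sqrt{(1+a_2)^2-a_1^2}}=\int_{-1}^1\frac{\pi\,da_2}{1-a_2}=\infty,$$

and the same happens whenever a complex root can approach the unit circle. Schmidt and Makalic [10] found this divergence for AR$(p)$ by passing to partial autocorrelations, in which $\lfloor p/2\rfloor$ factors of the integral diverge logarithmically. They obtained a criterion by bounding the parameter space.

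The normalizer $C_n$ itself is finite, and we evaluate both quantities in (2) with no such bound, for all orders up to $n^\gamma$, $\gamma<1$. We then find, for fixed orders, the loss from not knowing the sample size. The upper bounds combine the variational inequality of PAC-Bayesian analysis [1], Maurey's unbiased rounding [6], and a version of the exponential tilting of Takeuchi and Barron [13]. The main work is to apply these to one root at a time, uniformly up to the unit circle, and to show that the roots so counted can be recovered from the data.

## 2 Normalized least squares

We first observe that an unknown variance requires no new calculation. Let $\hat\sigma_n^2=\min_h\|hy\|^2/n$, the minimum being over the class (1). This function is positive for $y^n\neq0$ and homogeneous of degree two. The volume of $\{n\hat\sigma_n^2\le t\}$ is thus a fixed multiple of the volume of $\{\|y\|^2\le t\}$. Hence, for every function $\Phi\ge0$,

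$$\int\Phi(n\hat\sigma_n^2)\,dy^n=C_n\int\Phi(\|y\|^2)\,dy^n,$$

where the constant is identified by taking $\Phi(t)=e^{-t/2}$. The likelihood maximized also over the variance is $(2\pi e\hat\sigma_n^2)^{-n/2}$. Its integral over any range of $\hat\sigma_n^2$ is therefore $C_n$ times a factor that does not depend on the orders. Dropping that factor leaves the criterion

$$\mathrm{NML}(n,p,q)=\frac n2\ln\hat\sigma_n^2+\ln C_n,$$

which has no hyper-parameters.

Put $P=\lfloor p/2\rfloor$, $Q=\lfloor q/2\rfloor$ and $r=P+Q$, and let $s=k-2r$ be the number of odd orders. Put $J_0=1$, $J_1=\pi$ and $J_2=8G$, where $G=0.9159\ldots$ is Catalan's constant.

**Theorem 1** *Let $0<\gamma<1$. For the class (1), uniformly over $1\le k\le n^\gamma$ as $n\to\infty$,*

$$\ln C_n=\frac k2\ln\frac n{2\pi}+r\ln\left(\pi\ln\frac nk\right)-\ln(P!\,Q!)+\ln J_s+o(k),\tag{4}$$

$$R_n=\ln C_n-\frac k2+o(k).\tag{5}$$

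For example, $C_n\sim4Gn/\pi$ for ARMA(1,1), whereas $C_n\sim\frac12n\ln n$ for AR(2). Thus the complexity is not a function of the number of parameters, even within a bounded term. When $k$ is of order $n^\gamma$, its leading term is $1-\gamma$ times the BIC penalty.

The formula has a simple explanation. A complex root at distance $\delta$ from the unit circle can be located within about $\sqrt{\delta/n}$. Each doubling of $\delta$ therefore adds of the order of $n$ distinguishable positions. The useful distances run from $1/n$, the resolution of the sample, to $1/k$, where neighboring roots begin to interfere.

The next three sections give the proof.

## 3 Regular cells

Fix $\tau>0$, small in terms of $\gamma$, with $30\tau<1-\gamma$. Put

$$W=n^\tau,\qquad L=\ln(n/k),\qquad\Delta=\tau/k.$$

The letter $c$ denotes constants depending at most on $\gamma$. The symbols $O$ and $o$ may also depend on $\tau$, but are uniform in the orders and roots. Let $F$ be the right side of (4) without its remainder. Since $\tau$ is arbitrary, it suffices to show that, for large $n$, both $\ln C_n$ and $R_n+k/2$ are within $c\tau^{1/3}k$ of $F$.

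We write $\langle\cdot\rangle$ for the mean over the unit circle. Bounds on functions of $z$ refer to that circle unless stated otherwise. The *depth* of a root $\alpha$ is $\delta=1-|\alpha|$. A *pair* consists of two conjugate nonreal roots of one type, and is represented by the root in the upper half-plane. It contributes $\pm[\ln(1-\alpha z)+\ln(1-\bar\alpha z)]$ to $\ln h$.

A *regular cell* is a family of factors $e^{\varphi(u)}$, with $u$ in the cube $[-W/2,W/2]^d$, of one of two kinds.

A *pair cell* has $d=2$ and a center $\alpha_0$ of depth $\delta\ge W^{10}/(2n)$. It consists of the pairs

$$\alpha=\alpha_0+\sigma(u_1+iu_2),\qquad\sigma^2=\frac{1-|\alpha_0|^2}{2n}.$$

For this cell put $\kappa(z)=\sqrt{\delta/n}\,(|1-\alpha_0z|^{-1}+|1-\bar\alpha_0z|^{-1})$.

A *real cell* has $d=s$, and is used only if $s>0$. Let $\theta$ consist of $s$ real roots, one for each polynomial of odd order. Their information matrix $\mathcal I(\theta)$ has diagonal entries $1/(1-\theta_a^2)$ and, if $s=2$, off-diagonal entries $-1/(1-\theta_1\theta_2)$. Let $\Theta$ be the set where $|\theta_a|\le1-\tau$ and, if $s=2$, $|\theta_1-\theta_2|\ge\tau$. The cell consists of

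$$\theta=\theta_0+(n\mathcal I(\theta_0))^{-1/2}u,$$

with $\theta_0$ within $o(1)$ of $\Theta$. For this cell put $\kappa=n^{-1/2}$.

The integral of $\sqrt{\det\mathcal I}$ over $(-1,1)^s$ is $J_s$. This is immediate for $s=1$. For $s=2$, the substitution $\theta_a=\tanh t_a$ gives

$$\iint\frac{|\tanh(t_1-t_2)|}{\cosh t_1\cosh t_2}\,dt_1dt_2=\int|\tanh t|\,\frac{2t}{\sinh t}\,dt=8G.$$

The complement of $\Theta$ contributes at most $c\sqrt\tau$.

For both kinds of cells, differentiation shows that the partial derivatives of $\varphi(u)$ of order $l=1,2,3$ are $O(\kappa^l)$ for $\|u\|\le3W$, and that

$$\kappa=O(W^{-5}),\qquad n\langle\kappa^2\rangle=O(1),\qquad n\langle\|\nabla\varphi(0)\|^2\rangle=d.\tag{6}$$

In the measure $2n\,d\alpha/(1-|\alpha|^2)$, where $d\alpha$ is area, a pair cell has measure $(1+o(1))W^2$. The half-ring of depths between $\delta_1$ and $\delta_2$ has measure

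$$\pi n\big(\ln(\delta_2/\delta_1)+O(1)\big).\tag{7}$$

A pair cell has diameter $O(\delta W^{-4})$, while $\sigma$ varies by a factor $1+O(1/W)$ over a square of side about $\delta/W$. By laying a grid in each such square, we can cover the regions used below with bounded overlap, or pack them with disjoint cells. In either case the number of cells is $1+o(1)$ times the measure divided by $W^2$. The same applies to $\Theta$, with the measure $n^{s/2}\sqrt{\det\mathcal I}\,d\theta$ and the divisor $W^s$.

Define the zone

$$\mathcal Z=\{\alpha:\ W^{10}/n\le1-|\alpha|\le W^{-10}/k,\ \ \tau\le\arg\alpha\le\pi-\tau\}.$$

A collection of regular cells is *separated* if it contains at most one real cell, and its pair cells have centers in $\mathcal Z$ with arguments at least $\Delta$ apart.

**Lemma 1** *Let $h$ have one factor in each cell of a separated collection of total dimension $j\le k$, its other factors being arbitrary. Let $h_w$ be obtained by adding $w\in[-W,W]^j$ to the coordinates of those factors. If the data are generated by $h$, then*

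$$\mathbb E\sup_w\left|\ln\frac{f(y^n;h_w)}{f(y^n;h)}-w'Z+\frac{\|w\|^2}2\right|=o(k)\tag{8}$$

*for a random vector $Z$ with $\mathbb EZ_a^2=1+o(1)$ and $\mathbb EZ_a^4=O(1)$. Consequently,*

$$\mathbb E\max_{w:\,|w_a|\le\sqrt W}\ln\frac{f(y^n;h_w)}{f(y^n;h)}\ge\frac j2-o(k).\tag{9}$$

*Proof.* Let $\kappa_i$ belong to the $i$th cell, and put $K=\sum_i\kappa_i$. The pair cells have depths $O(W^{-10}\Delta)$. At angular distance $\vartheta$ from the center of such a cell and its conjugate, $\kappa_i=O(W^{-15}\Delta/\vartheta)$. For two pair cells at angular distance $\vartheta$, we have $n\langle\kappa_i\kappa_l\rangle=O(W^{-10}\Delta\ln n/\vartheta)$. For a pair cell and the real cell, this quantity is $O(W^{-5}\ln n)$. Summing the harmonic series that result from separation, and using (6), we get

$$K=O(W^{-5}),\qquad n\sum_{i\ne l}\langle\kappa_i\kappa_l\rangle=O(kW^{-5}\ln n),\qquad n\langle K^2\rangle=O(k).\tag{10}$$

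The vector $\epsilon=hy$ is standard normal. The variable $\Pi=\max_{|z|=1}|\epsilon(z)|^2/n$ has mean $O(\ln n)$, since by Bernstein's inequality the maximum is comparable to that over $O(n)$ equally spaced points. For a bounded real power series $\omega$, Parseval's identity gives

$$|\epsilon'(\omega\epsilon)|\le\Pi n\langle|\omega|\rangle,\qquad\|\omega\epsilon\|^2\le\Pi n\langle|\omega|^2\rangle.\tag{11}$$

If $\omega(0)=0$, then $\epsilon'(\omega\epsilon)$ has mean zero and variance $\sum_{l<n}(n-l)\omega_l^2\le n\langle|\omega|^2\rangle$.

Let $\varphi_a$ and $\varphi_{ab}$ denote derivatives at the true coordinates. For coordinates $a,b$ of the same cell,

$$n\langle\operatorname{Re}\varphi_a\bar\varphi_b\rangle=\mathbf 1_{a=b}+O(W^{-4}).\tag{12}$$

Indeed, at the center of a real cell there is no error, and at the center of a pair cell it is $O(n\sigma^2/|1-\alpha_0^2|)=O(W^{-10})$. Moving within the cell adds $O(Wn\langle\kappa^3\rangle)$.

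Taylor's formula gives $h_w/h=1+\ell+S+\tilde S$, where

$$\ell=\sum_aw_a\varphi_a,\qquad S=\frac12\sum_{a,b\text{ in one cell}}w_aw_b(\varphi_a\varphi_b+\varphi_{ab}),\qquad\tilde S=O\Big(W^2\sum_{i\ne l}\kappa_i\kappa_l+W^3K^3\Big).$$

With $Z_a=-\epsilon'(\varphi_a\epsilon)$, the logarithm of the likelihood ratio is

$$w'Z-\epsilon'(S\epsilon)-\epsilon'(\tilde S\epsilon)-\tfrac12\|(\ell+S+\tilde S)\epsilon\|^2.$$

The following estimates refer to the mean of the supremum over $w$. The term with $S$ involves $O(k)$ fixed forms of variance $O(W^{-10})$, and is $O(kW^{-3})$. By (10) and (11), the term with $\tilde S$ is $O(kW^{-2}\ln n)$. So is the error in replacing the last norm by $\|\ell\epsilon\|^2$, because $\ell=O(WK)$ and $S+\tilde S=O(W^2K^2)$.

Next, $\|\ell\epsilon\|^2$ differs from $\langle|\ell|^2|\epsilon|^2\rangle$ by the squared coefficients of degree at least $n$. This part of $z\epsilon(z)/(1-\alpha z)$ equals $z^n(\sum_t\alpha^{n-t}\epsilon_t)/(1-\alpha z)$, and the sum in parentheses has second moment $O(nW^{-10})$. The difference is therefore $O(W^{-8}n\langle K^2\rangle)=o(k)$.

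In $\langle|\ell|^2|\epsilon|^2\rangle$, the terms from different cells total $O(kW^{-3}\ln^2n)$ by (10). Within one cell, $\langle\operatorname{Re}(\varphi_a\bar\varphi_b)|\epsilon|^2\rangle$ has mean (12) and variance $O(n\langle\kappa^4\rangle)=O(W^{-10})$. These terms total $\|w\|^2+O(kW^{-2})$, which proves (8).

By the variance formula after (11), $\mathbb EZ_a^2$ differs from $n\langle|\varphi_a|^2\rangle$ by $O(W^{-10})$. The fourth moment of a centered Gaussian quadratic form is at most a constant times its squared variance. Finally, (9) follows by choosing $w_a=Z_a$ if $|Z_a|\le\sqrt W$, and $w_a=0$ otherwise. □

## 4 Randomized codes

The upper bound on $C_n$ must account for every sequence, including those whose residuals look nothing like white noise. We handle these by tilting the density of the residuals.

A random filter $g$, bounded and analytic in the unit disc, has *envelope* $v$ if

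$$2|\mathbb Eg-1|+\mathbb E|g-1|^2\le v.$$

Suppose that independent filters have envelopes with sum $\bar v\le1$. Expanding the products $\prod\mathbb Eg_i$ and $\prod\mathbb E|g_i|^2$ shows that their product has envelope $\bar v+c\bar v^2$.

Let $T_v$ be the symmetric $n\times n$ matrix with $e'T_ve=\langle v|e|^2\rangle$. Its trace is $n\langle v\rangle$, and $0\le T_v\le(\sup v)I$. For $0\le\lambda<1/\sup v$, define the density

$$f_{\lambda,v}(y^n;h)=\det(I-\lambda T_v)^{1/2}\exp\left(\tfrac\lambda2(hy)'T_v(hy)\right)f(y^n;h).$$

**Lemma 2** *Let $g$ have envelope $v\le\eta$, and let $0\le\lambda<1/\eta$. For every filter $h$ and every $y^n$, with $e=hy$,*

$$\mathbb E\ln f_{\lambda,v}(y^n;gh)\ge\ln f(y^n;h)+\frac{\lambda(1-2\eta)-1}2\,e'T_ve-\frac{\lambda n\langle v\rangle}{2(1-\lambda\eta)}.$$

*Proof.* Put $T=T_v$ and $\omega=\mathbb Eg-1$. By Parseval's identity,

$$\mathbb E\|ge\|^2=\|e\|^2+2e'(\omega e)+\mathbb E\|(g-1)e\|^2\le\|e\|^2+e'Te.$$

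By convexity, and since $T^2\le\eta T$ and $|\omega|^2\le\eta v$,

$$\mathbb E(ge)'T(ge)\ge e'Te+2(\omega e)'Te\ge e'Te-\|Te\|^2-\|\omega e\|^2\ge(1-2\eta)e'Te.$$

Lastly, $-\ln\det(I-\lambda T)\le\lambda\operatorname{tr}T/(1-\lambda\eta)$. □

A *code* for a set $\mathcal A$ of filters consists of a function $v$, a finite measure $\mu$ on labels that each carry a filter, and a distribution $\nu_h$ on the labels for every $h\in\mathcal A$. We require that the filter drawn from $\nu_h$ equal $gh$ modulo $z^n$, where $g$ has envelope $v$. The filters carried by the labels need not be ARMA filters. The *price* of the code is

$$|\mu|\exp\Big(\sup_hD(\nu_h\|\mu)+\tfrac n2\langle v\rangle\Big),\qquad D(\nu\|\mu)=\int\ln\frac{d\nu}{d\mu}\,d\nu,$$

where $|\mu|$ is the total mass.

Suppose that $\mathcal A$ is a product of sets with codes whose envelopes have sum $\bar v\le\eta$, where $\eta$ is small and $n\langle\bar v\rangle\le ck$. Then

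$$\int\sup_{h\in\mathcal A}f(y^n;h)\,dy^n\le e^{c\eta k}\times(\text{product of the prices}).\tag{13}$$

To see this, draw the labels independently. The product code has envelope $v=(1+c\eta)\bar v\le2\eta$. With $h_u$ the filter of label $u$, Jensen's inequality gives

$$\ln\int f_{\lambda,v}(y^n;h_u)\,d\mu(u)\ge\int\ln f_{\lambda,v}(y^n;h_u)\,d\nu_h(u)-D(\nu_h\|\mu).\tag{14}$$

Apply Lemma 2 with $2\eta$ in place of $\eta$ and $\lambda=1/(1-4\eta)$, so that the term in $e'T_ve$ vanishes. Exponentiating, maximizing over $h$ and integrating gives (13).

We use three constructions.

*Gaussian labels.* Enlarge the side of a regular cell to $W+2\sqrt W$. Let $\mu$ be Lebesgue measure on the cube of side $W+4\sqrt W$, and let label $u$ carry $e^{\varphi(u)-\varphi^*}$, where $\varphi^*=\frac12\sum_a(\varphi_a^2+\varphi_{aa})$ is evaluated at the center. Encode $u$ by $u+\xi$, where the $\xi_a$ are independent standard normal variables conditioned on $|\xi_a|\le\sqrt W$.

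In Taylor's formula for $g=e^{\varphi(u+\xi)-\varphi(u)-\varphi^*}$, the linear term has mean zero, and $\varphi^*$ cancels the mean of the quadratic term within $O(W\kappa^3)$. Thus we can take $v=\|\nabla\varphi(0)\|^2+O(W\kappa^3)$, and $n\langle v\rangle=d+o(1)$ by (6). Since $D=-\frac d2\ln(2\pi e)+o(1)$, the price is

$$(1+o(1))\,(W/\sqrt{2\pi})^d.\tag{15}$$

*Rounding.* Let $\chi$ be a fixed smooth function equal to one on $[0,1]$ and zero on $[2,\infty)$, and put $\Lambda(w)=-\sum_{l\ge1}\chi(l/n)w^l/l$. Then $\Lambda(\alpha z)=\ln(1-\alpha z)$ modulo $z^n$. For $|w|\le1+1/n$ and $j=1,2$, the $j$th derivative of $\Lambda$ is bounded by $cn^j$. After multiplication by $(1-w)^j$ it is bounded by $c$, since apart from the constant term there remain at most $cn$ coefficients, each at most $c/n$. Put

$$\psi_\alpha(z)=(|1-\alpha z|+1/n)^{-2}+(|1-\bar\alpha z|+1/n)^{-2}.$$

Displace a pair or real root $\alpha$ by a random amount with mean zero and modulus at most $2\sigma$, where $\sigma\le(\delta+1/n)/4$. By Taylor's formula applied to $\Lambda$, the resulting $g$ has envelope

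$$c\sigma^2\psi_\alpha,\qquad\text{where}\quad\psi_\alpha\le\frac2{(\delta+1/n)^2},\quad\langle\psi_\alpha\rangle\le\frac c{\delta+1/n}.\tag{16}$$

Now consider $N$ pairs, or $N$ real roots, of one type in a set on which $\psi_\alpha$ is comparable to a fixed $\psi_{\alpha_0}$. Round each, independently and without bias, to a neighboring vertex of a grid of mesh $\sigma/\sqrt N$. The label is the multiset of vertices, and $\mu$ is counting measure, so that $D\le0$. The envelope is $c\sigma^2\psi_{\alpha_0}$, whatever the value of $N$. If at most $BN$ vertices are involved, with $B$ a positive integer, there are at most $\binom{BN+N}N\le(2eB)^N$ labels.

Say that a root has *level* $x\in\{1,2,4,\dots\}$ if $x\le n\delta+1<2x$, and put $\sigma_x=(x/n)\min\{\tau,1/x\}^{1/2}$. We apply rounding in three cases, in each of which $n\langle v\rangle\le c$.

1. For $N\ge2$ pairs in one pair cell, use the $\sigma$ of the cell. The price is at most $(cW^2)^N$.
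2. For pairs of depth below $W^{10}/n$, cut the half-ring of level $x$ into $\lceil n/x\rceil$ equal *sectors*, and use $\sigma_x$. The price of $N$ pairs in a sector is at most $(c\max\{1/\tau,x\})^N$.
3. For real roots, cut each real segment of level $x$ into as few equal *intervals* of length at most $\sigma_x$ as possible, and use $\sigma_x$. There are at most $c\max\{1/\tau,x\}^{1/2}$ intervals of level $x$. The price of $N$ roots in an interval is at most $c^N$.

*Deep pairs.* Pairs of depth greater than $W/k$ exist only if $k>W$, and we encode them together. The $l$th coefficient of their contribution to $\ln h$ is at most $k(1-W/k)^l$ in modulus. Keep the first $\lceil10(k/W)\ln n\rceil$ coefficients, rounded to multiples of $n^{-4}$. The envelope is $cn^{-3}$, and the price is $\exp O(k\ln^2n/W)=e^{o(k)}$.

*Proof (of Theorem 1, upper bounds).* Cover the depths from $W^{10}/n$ to $\min\{1,W/k\}$ by pair cells, and cover $\Theta$ by real cells. Assign each pair of $h$ to one cell, one sector, or the deep class. If $h$ has exactly $s>0$ real roots and they lie in $\Theta$, assign them to one real cell. Otherwise assign each real root to its interval.

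The *configuration* $X$ of $h$ records how many factors of each type are assigned to each place. A pair is *single* if it is the only one of its type in its cell or sector. We use Gaussian labels for single pairs in regular cells and for the real cell. Let $\mathcal A_X$ be the set obtained by letting the factors range over their places, with these cells enlarged. Let $j(X)$ be the largest total dimension of a separated collection among these cells. We claim that

$$\sum_Xe^{(k-j(X))/2}\int\sup_{h\in\mathcal A_X}f(y^n;h)\,dy^n\le\exp(F+c\tau^{1/3}k).\tag{17}$$

We first check that (13) applies. At any point of the circle, the envelopes of all pair cells total at most $cW^{-2}\int\psi_\alpha\,d\alpha=O(W^{-2}\ln n)$. Those of the sectors of level $x$ total at most $c\min\{\tau,1/x\}$, and those of the intervals of level $x$ at most $c\min\{\tau,1/x\}^{1/2}$. The real cell and the deep pairs add $o(1)$. The sum is at most $c\sqrt\tau\ln(1/\tau)$, so we may take $\eta=\tau^{1/3}$. It remains to sum the weighted prices.

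List the single pairs in any order. Retain a pair if its cell is regular, is centered in $\mathcal Z$, and is at angular distance at least $\Delta$ from the cells retained earlier. The weight in (17) is then bounded by a factor $e$ for every pair not retained and $\sqrt e$ for every real root assigned to an interval.

By (7) and (15), the prices of a single pair in all the pair cells total at most $(1+o(1))nL/2$. The cells centered outside $\mathcal Z$ account for at most $c\tau nL$. So do those too close to an earlier cell, since $k\Delta=\tau$. The sectors add at most

$$c\sum_{x\le2W^{10}}\frac nx\max\{1/\tau,x\}\le c\tau nL.$$

Thus each successive single pair has total weighted price at most $A=(1+c\tau)nL/2$.

Put $\zeta=k/A$. If $P-i$ AR pairs and $Q-l$ MA pairs are single, their contribution is at most

$$\frac{A^{r-i-l}}{(P-i)!\,(Q-l)!}\le\frac{A^r}{P!\,Q!}\,\zeta^{i+l}.$$

Here $i+l$ is the number of pairs that are not single, plus half the excess of the number of real roots over $s$. The whole sum is therefore at most $A^r/(P!\,Q!)$ times the following three factors.

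The deep pairs give $e^{o(k)}(1-e\zeta)^{-2}=e^{o(k)}$. The multiply occupied cells and sectors, of which there are at most $cn$ to choose from, give at most

$$\Big(1+\sum_{N\ge2}(cW^{10}\zeta)^N\Big)^{cn}\le\exp(cW^{20}k^2/n)=e^{o(k)}.$$

For the real roots there are $M\le c\sqrt n$ intervals, counting both types, and a segment of length $3\tau$ meets at most $c\sqrt{n\tau}$ of them. Together with (15), this bounds the contribution of exactly $s$ real roots by $(n/2\pi)^{s/2}(J_s+c\sqrt\tau)$. Larger numbers of real roots contribute at most

$$cn^{s/2}\sum_{l\ge1}\binom{M+l-1}l(c\sqrt\zeta)^l\le cn^{s/2}\big(e^{c\sqrt{k/L}}-1\big).$$

The third factor is thus at most $(n/2\pi)^{s/2}J_s\exp(c\sqrt\tau+o(k))$. Multiplying the factors proves (17).

Since the weights are at least one, $\ln C_n\le F+c\tau^{1/3}k$. For $R_n$, let $m$ be the density proportional to $\sum_Xe^{(k-j(X))/2}\sup_{\mathcal A_X}f$. If $h$ has configuration $X$, the moves in (9) stay in $\mathcal A_X$. Hence

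$$\mathbb E_h\ln\frac{f(y^n;h)}{m(y^n)}\le F+c\tau^{1/3}k-\frac{k-j(X)}2-\frac{j(X)}2+o(k),$$

which is the required bound. □

## 5 Distinguishable models

For the lower bound we must show that different configurations can be told apart. A local expansion does not suffice, since with many roots near the circle the ratio of two filters can be extremely large. We use its logarithmic derivative instead, whose coefficients are at most $2k$.

Call a model of the class (1) *spread* if it has $r$ pairs, with arguments in $[\tau,\pi-\tau]$ and at least $\Delta$ apart, and its $s$ real roots lie in $\Theta$. Put

$$\rho(h,\tilde h)=-\ln\int\sqrt{f(y^n;h)f(y^n;\tilde h)}\,dy^n.$$

**Lemma 3** *Let $h$ and $\tilde h$ be spread, let the pairs of $h$ lie in $\mathcal Z$, and let $\rho(h,\tilde h)=O(k\ln n)$. Then, for large $n$, all but at most $k/\ln^2n$ of the pairs $\alpha$ of $h$ have a pair of $\tilde h$ of the same type within $O(\sqrt{\delta/n}\,\ln^2n)$, where $\delta=1-|\alpha|$. If $k<\ln^2n$, the real roots also agree within $O(n^{-1/2}\ln^4n)$.*

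*Proof.* Let $g=\tilde h/h$ have matrix $\Gamma$. Gaussian integration gives $2\rho=\ln\det\frac12(I+\Gamma\Gamma')$. Let $\pi_t$ be the ratio of the $t$th leading principal minor of this matrix to the preceding one. It is the minimum of the quadratic form of the $t$th leading block over vectors with last coordinate one. Reversing the coordinates gives

$$\pi_t=1+\tfrac12\min\big(\|U-1\|^2+\|V-1\|^2\big),$$

where $U,V$ are polynomials of degree below $t$ with $U(0)=1$ and $V=gU$ modulo $z^t$. Truncation shows that $\pi_t$ is nondecreasing. Since $2\rho=\sum_t\ln\pi_t$, for $t=\lceil n/2\rceil$ there are such polynomials with

$$\|U-1\|^2+\|V-1\|^2=O(k\ln n/n).\tag{18}$$

With a dot for $d/dz$, differentiating $V=gU$ gives

$$UV\,\dot g/g=U\dot V-V\dot U\quad\text{modulo }z^{t-1}.\tag{19}$$

All coefficients on both sides are $O(n^2)$. The two sides therefore differ by $O(n^{-2})$ on $|z|\le1-W^{10}/(2n)$.

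For a pair $\alpha$ of $h$, of depth $\delta_\alpha$, let $\eta_\alpha$ be the maximum of $|U-1|+|V-1|$ on the disc $|z-\bar\alpha|\le\delta_\alpha/2$. This disc lies in a nontangential region of fixed aperture at every point of the nearest boundary arc of length $\delta_\alpha$, and these arcs are disjoint. The nontangential maximal function of an $H^2$ function has $L^2$ norm at most a constant times its $H^2$ norm [3, Theorem II.3.1]. Hence (18) gives

$$\sum_\alpha n\delta_\alpha\eta_\alpha^2=O(k\ln n).$$

With at most $k/\ln^2n$ exceptions, we thus have $\eta_\alpha\le\ln^2n/\sqrt{n\delta_\alpha}$.

Fix a pair that is not exceptional, and write $\delta=\delta_\alpha$ and $\eta=\ln^2n/\sqrt{n\delta}=o(1)$. Dividing (19) by $UV$ and integrating shows that $\ln g$ is within $O(\eta)$ of a constant on the disc. Cauchy's estimate for its Taylor coefficients at $\bar\alpha$ gives, for each fixed $l\ge1$,

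$$\sum_\beta\pm\,\xi_\beta^l=O(\eta),\qquad\xi_\beta=\frac{\delta\beta}{1-\beta\bar\alpha}.\tag{20}$$

The sum is over all roots of $h$ and $\tilde h$, with the signs they have in $\ln g$.

We have $\frac13\le|\xi_\alpha|\le\frac12$. Apart from $\alpha$, at most one root lies at angular distance less than $\Delta/2$ from $\alpha$, and it belongs to $\tilde h$. Call it $\tilde\alpha$. All other roots have $\xi_\beta=O(\delta/\Delta)=O(W^{-10})$, so they are negligible in (20) when $l\ge1/\tau$. It follows that $\tilde\alpha$ exists, and that for $l=\lceil1/\tau\rceil$ and $l=\lceil1/\tau\rceil+1$,

$$(\xi_{\tilde\alpha}/\xi_\alpha)^l=\pm1+O(\eta),$$

with the plus sign exactly when the types agree. Dividing the two relations gives $\xi_{\tilde\alpha}/\xi_\alpha=1+O(\eta)$, so the sign is plus. Since $1/\xi_\beta=(1/\beta-\bar\alpha)/\delta$, we get $\tilde\alpha-\alpha=O(\delta\eta)$, as claimed.

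If $k<\ln^2n$, all pairs are matched. By (18), the first two coefficients of $\ln g$ are $O(\sqrt{k\ln n/n})$, and the pairs contribute $O(n^{-1/2}\ln^4n)$ to them. For $s=1$ this proves the last claim. For $s=2$ it shows that $\theta_1-\theta_2$ and $\theta_1^2-\theta_2^2$ agree in the two models to that accuracy, which suffices because $|\theta_1-\theta_2|\ge\tau$. □

*Proof (of Theorem 1, lower bounds).* Pack $\mathcal Z$ with at least $(1-c\tau)\pi nL/W^2$ disjoint pair cells. If $s>0$, pack $\Theta$ with at least $(J_s-c\sqrt\tau)n^{s/2}/W^s$ disjoint real cells. Let $\mathcal X$ be the set of choices of $P$ AR cells and $Q$ MA cells, with centers at angular distances at least $2\Delta$, and of one real cell if $s>0$. Each chosen pair cell excludes a fraction at most $c\Delta$ of the others. Thus

$$\ln|\mathcal X|\ge F-k\ln(W/\sqrt{2\pi})-c\sqrt\tau\,k.\tag{21}$$

Draw $X$ uniformly from $\mathcal X$. Draw the coordinates of $h$ uniformly from the concentric cubes of side $W-2\sqrt W$ in the chosen cells, and generate $y^n$ from $h$. Let $m_X$ be the density of $y^n$ given $X$, and $m$ its marginal density.

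We show that the conditional entropy $H(X\mid y^n)$ is $o(k)$. Take a subset $\mathcal N$ of the support of the prior, with $\ln|\mathcal N|=O(k\ln n)$, such that each $h$ has an $h^*\in\mathcal N$ with the same configuration and with roots within $n^{-10}$. The Kullback–Leibler divergence between them is half the squared Frobenius norm of the matrix of $h^*/h-1$. Their total variation distance is therefore at most $1/n$.

Let $\tilde h$ maximize the likelihood over $\mathcal N$. Under $h^*$, a fixed competitor has at least as large a likelihood with probability at most $e^{-\rho}$. By the union bound,

$$\rho(h^*,\tilde h)\le\ln(n|\mathcal N|)\tag{22}$$

with probability at least $1-2/n$ under $h$.

On this event Lemma 3 applies. Its errors are $O(\ln^4n)$ in the cell coordinates, which is less than the margin $\sqrt W$. If $k<\ln^2n$, the configuration of $\tilde h$ is therefore $X$. Otherwise it differs from $X$ in at most $k/\ln^2n$ pair cells and the real cell, which leaves $\exp O(k/\ln n)$ possibilities. Since $\ln|\mathcal X|=O(k\ln n)$, Fano's inequality gives $H(X\mid y^n)=o(k)$. Hence

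$$\mathbb E\ln\frac{m_X(y^n)}{m(y^n)}=\ln|\mathcal X|-o(k).\tag{23}$$

Next use (8) in the integral defining $m_X$, and extend the Gaussian integral over $w$ to $\mathbb R^k$. This gives

$$\mathbb E\ln\frac{m_X(y^n)}{f(y^n;h)}\le\tfrac12\mathbb E\|Z\|^2-k\ln(W/\sqrt{2\pi})+o(k).$$

Combining this with (21) and (23), and then using (9), we obtain

$$\mathbb E\ln\frac{f(y^n;h)}{m(y^n)}\ge F-\frac k2-c\sqrt\tau\,k,\qquad\mathbb E\ln\frac{\hat f(y^n)}{m(y^n)}\ge F-c\sqrt\tau\,k.\tag{24}$$

Replacing $m$ in the denominators by any other density increases both means by a Kullback–Leibler divergence. They are therefore lower bounds on $R_n$ and $\ln C_n$, respectively. This completes the proof. □

## 6 On-line prediction

The NML density depends on the sample size. An *on-line model* is a sequence of densities $m(y^n)$, $n\ge1$, each of which is the marginal of the next. SNLS, completed with any initial density, is an example. The next theorem shows how close such a model can come to the batch optimum.

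**Theorem 2** *Fix $p,q$ with $\max\{p,q\}\ge2$, and consider the class (1).*

*(a) There is an on-line model such that, as $n\to\infty$,*

$$\sup_{y^n}\ln\frac{\hat f(y^n)}{m(y^n)}\le\ln C_n+\ln\ln\ln n+2\ln\ln\ln\ln n+O(1).$$

*(b) Every on-line model satisfies*

$$\limsup_{n\to\infty}\left(\sup_{y^n}\ln\frac{\hat f(y^n)}{m(y^n)}-\ln C_n-\ln\ln\ln n\right)=\infty.$$

*Both statements also hold with $\sup_h\mathbb E_h\ln[f(y^n;h)/m(y^n)]$ in place of the worst-case regret and $R_n$ in place of $\ln C_n$.*

*Proof.* Constants may now depend on $k$. Note that $r\ge1$.

(a) For a power of two $N\ge2$, we construct a measure $\mu_N$ on infinite sequences, of mass $O(\ln^rN)$, whose marginal densities satisfy

$$\ln\mu_N(y^n)\ge\ln\hat f(y^n)-\frac k2\ln n-O(1)\qquad\text{for all }n\le N\text{ and all }y^n.\tag{25}$$

It is the sum of a Bayes mixture and one tilted mixture for each power of two $\bar n\le N$.

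Define the levels with $\bar n$ in place of $n$. Cut level $x$ by a grid of mesh $\sigma=\vartheta\sqrt x/\bar n$, where $\vartheta$ is a small constant. This gives $O(\bar n)$ pieces for a pair and $O(\sqrt x)$ pieces for a real root. Round each factor of $h$ independently and without bias to a neighboring vertex. Let $x_0$ be the smallest level of its roots. By (16), for small $\vartheta$ the rounding has an envelope $v$, determined by the pieces, with

$$v\le\frac1{8x_0},\qquad\bar n\langle v\rangle\le\frac14.$$

Define

$$\mu^{(\bar n)}(y^{\bar n})=\bar n^{-k/2}\sum e^{-x_0}f_{4x_0,v}(y^{\bar n};h_u).$$

The sum is over all numbers of pairs of each type, all choices of pieces, and the $O(1)$ possible outcomes $h_u$ of the rounding. After time $\bar n$, continue with independent standard normal variables.

To bound the mass, use $e^{-x_0}\le\sum_ie^{-x_i}$, where the $x_i$ are the levels of the factors. After the normalization by $\bar n^{k/2}$, a pair contributes $O(\ln2\bar n)$ and a real root $O(1)$. The factor that carries $e^{-x_i}$ contributes only $O(1)$ if it is a pair, and $O(\bar n^{-1/2})$ if it is real. The mass is thus $O(\ln^{r-1}N)$, and the sum over $\bar n$ is $O(\ln^rN)$.

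Given $n\le N$, choose $\bar n$ with $n\le\bar n<2n$. Lemma 2, with $\lambda=4x_0$ and $\eta=1/(8x_0)$, gives the following bound at time $\bar n$, and we claim it also at time $n$:

$$\mu^{(\bar n)}(y^n)\ge\bar n^{-k/2}f(y^n;h)\exp\big(x_0(e'T_ve-2)\big),\qquad e=hy.$$

Indeed, integrate out the last $\bar n-n$ observations. Under $h$ their residuals are independent with mean zero, so the conditional mean of the quadratic form is at least its value on the first $n$ residuals. Jensen's inequality proves the claim. Taking $h$ to maximize the likelihood, we get (25) whenever $x_0\le2$ or $e'T_ve\ge2$.

The remaining case is covered by the Bayes mixture. Its prior has density $(\delta+1/N)^{-1}$ on the unit disc for each pair and $\delta^{-1/2}$ on $(-1,1)$ for each real root, summed over all numbers of pairs of each type. Its mass is $O(\ln^rN)$.

Displace each factor of $h$ uniformly over a disc or interval of radius $\sigma$. Since $x_0\ge4$, the roots stay inside the unit disc. By (16) the same envelope $v$ applies. The divergence $D$ from the prior is at most $\ln n+O(1)$ for each pair and $\frac12\ln n+O(1)$ for each real root. As $e'T_ve<2$, inequality (14) and Lemma 2 with $\lambda=0$ give (25).

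Finally, mix the normalized measures $\mu_{N_i}$, where $N_i=2^{2^i}$ and $i\ge2$, with weights proportional to $1/(i\ln^2i)$. For large $n$, the first $N_i\ge n$ has $\ln N_i\le2\ln n$ and $i=O(\ln\ln n)$. The regret is at most

$$\frac k2\ln n+r\ln\ln n+\ln i+2\ln\ln i+O(1),$$

and Theorem 1 gives (a). The expected version follows because $f\le\hat f$ and $R_n=\ln C_n+O(1)$.

(b) Fix a small $\tau$ and an integer $B\ge1/\tau$, and put $n_i=2^{B^i}$. Let $m_i$ be the mixture, on infinite sequences, over the prior constructed in Section 5 for sample size $n_i$. By (24) and Theorem 1, the excess of an on-line model $m$ at time $n_i$, in either sense, is at least

$$D_i-O(1),\qquad D_i=\int m_i(y^{n_i})\ln\frac{m_i(y^{n_i})}{m(y^{n_i})}\,dy^{n_i}.\tag{26}$$

All these priors are supported on spread models. The pairs under prior $i$ have depth at least $n_i^{10\tau-1}$, whereas those under all later priors have depth at most $1/n_i$. Since $r\ge1$, Lemma 3 shows that $\rho/\ln n_i\to\infty$ at sample size $n_i$, uniformly between the two groups.

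In each group take a finite subset that approximates the roots within $n_i^{-10}$ and has size $n_i^{O(1)}$. Let $B_i$ be the event that the first subset attains the larger likelihood at time $n_i$. The argument for (22) gives, for large $i$,

$$m_i(B_i)\ge1-2/n_i,\qquad m_j(B_i)\le2/n_i\quad(j>i).$$

Fix a large $i_0$. For $i_0\le i\le i_0^2$, the events $E_i=B_i\setminus\bigcup_{i_0\le j<i}B_j$ are disjoint. Each $E_i$ is determined by $y^{n_i}$, and $m_i(E_i)\ge1-O(1/n_{i_0})$. The sum of $1/i$ over this range exceeds $\ln i_0$, so some $i$ in the range has $m(E_i)\le1/(i\ln i_0)$. For this $i$, the data processing inequality gives

$$D_i\ge m_i(E_i)\ln(i\ln i_0)-\ln2\ge\ln i+\ln\ln i_0-1.$$

Since $\ln\ln\ln n_i=\ln i+O(1)$ and $i_0$ is arbitrarily large, (26) proves (b). □

The models in these proofs serve to determine the optimal code lengths, and we make no claim that they can be evaluated as efficiently as SNLS. The criterion of Section 2, with (4) in place of $\ln C_n$, requires only the minimized sum of squares.
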